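# Learning Shared Conditional Mean Operators from Short Trajectories: a sharp length threshold via central polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of related dynamical systems can be represented by conditional mean operators (CMOs) acting between shared $d$-dimensional function spaces. The existing guarantee for learning these spaces assumes independent pairs and contains a term that does not decrease with the number $K$ of systems. Applications instead provide one trajectory per system, each with its own unknown invariant measure.

In this work, we determine how long these trajectories must be. For operators of known ranks at most $r$, the minimal length is $2dr+O(d+r^2)$, independently of $K$, of the target accuracy and of the mixing time. Above this length, trajectories of $T$ steps from arbitrary initial states give a representation error of the optimal order $\mathrm{Comp}/(KT)$, where $\mathrm{Comp}$ is the metric entropy of the dictionary class. Below it, no estimator is consistent. If the ranks are bounded but unknown, no finite length suffices, already for $d=4$. Our main tool is an exact decoupling identity derived from central polynomials of matrix algebras.

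## 1 Introduction

The evolution of a stochastic dynamical system is described by the law of its next state given the current one. The conditional mean operator encodes this law through its action on observables:
$$[\mathsf Eh](x)=\mathbb E[h(X_{t+1})\mid X_t=x].$$
Chemlal et al. (2026) proposed to learn many such operators jointly, as low-rank maps between shared input and output function spaces, and to transfer these spaces to new systems. They apply the method to trajectories of Langevin and plasma dynamics.

Their analysis, however, assumes $n$ independent pairs per task, and its bound contains a term of order $d/\sqrt n$. Some per-task term is unavoidable when estimating individual operators, but this one also enters the guarantee for the shared spaces. This leaves open the question that motivates pooling: can many short experiments replace a few long ones?

Trajectories make the question delicate. The sampling design of each system is generated by the very operator being estimated. The resulting bias depends on the system and does not average out. Spacing the observations reduces this bias, but removes it only as the trajectory length grows. We show that it can be cancelled exactly, and we determine how many steps this takes.

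**Contributions.** **(1)** We construct a signed resampling of one finite trajectory that reproduces expectations under independent stationary sampling, up to a nonnegative factor. **(2)** We use it to learn the shared spaces at the optimal rate $\mathrm{Comp}/(KT)$ whenever $T\ge2(r+1)(d+4r+6)$. **(3)** We prove that consistent estimation is impossible when $T<2r(d-r-1)$. **(4)** We prove that no finite length suffices when the ranks of the individual systems are unknown.

**Paper organization.** Section 2 recalls the model. Section 3 describes the decoupling, the estimator and the main result. Appendix A discusses earlier work, and Appendix B contains the complete statements and proofs.

## 2 Background on shared CMOs: model, error and transfer

**Finite-rank systems.** A *system* is a Markov chain on a measurable space $\mathcal X$ with invariant probability $\pi$ and kernel $p(x,y)\pi(dy)$. Its *rank* is the rank of the deflated operator $\mathsf D=\mathsf E-1\otimes1$ on $L^2(\pi)$. We consider systems for which, for all $x,y$,
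$$p(x,y)=u(x)^\top\Sigma\,v(y),\qquad\Sigma=\operatorname{Diag}(1,\sigma_1,\dots,\sigma_r).\tag{1}$$
Here $\sigma_1\ge\dots\ge\sigma_r>0$, and $u=(1,u_1,\dots,u_r)$ and $v=(1,v_1,\dots,v_r)$ are bounded orthonormal families in $L^2(\pi)$.

**Shared function spaces.** As in the transfer analysis of Chemlal et al. (2026), the $K$ systems satisfy
$$p_k(x,y)=1+\big(\Phi^\star(x)-\pi_k\Phi^\star\big)^\top\mathbf M_k\big(\Psi^\star(y)-\pi_k\Psi^\star\big),\tag{2}$$
where $\pi h=\int h\,d\pi$. The dictionaries $\Phi^\star,\Psi^\star:\mathcal X\to\mathbb R^d$ are shared. The measures $\pi_k$ and the heads $\mathbf M_k$, of ranks $1\le r_k\le r\le d$, are unknown. We observe independent trajectories $(X^{(k)}_0,\dots,X^{(k)}_T)$, $k\in[K]$, with arbitrary initial laws.

**Quality of a representation.** A representation is a pair $\theta=(f,g)$ with $f=(1,\Phi)$ and $g=(1,\Psi)$, indexed by $0,\dots,d$. Let $P_k$ and $Q_k$ be the projections in $L^2(\pi_k)$ onto the spans of $f$ and $g$. We measure the error by
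$$\eta_k^2(\theta)=\|\mathsf D_k-P_k\mathsf D_kQ_k\|_{\rm HS}^2,\qquad\mathcal R(\theta)=\frac1K\sum_{k=1}^K\eta_k^2(\theta).$$

**Application: transfer to a new system.** Propositions 1 and 2 of Chemlal et al. (2026) show that $\eta_{\rm new}^2(\theta)$ is the population error of their closed-form transfer estimator. They also show that $\eta_{\rm new}^2(\theta)\le C_{\rm new}\mathcal R(\theta)$ under diversity and overlap conditions. Our upper bounds on $\mathcal R$ are therefore also transfer guarantees.

## 3 Multi-task learning from short trajectories

### 3.1 Exact decoupling of a trajectory

Let $\varphi$ be a bounded function of $n$ path segments with $\ell_1,\dots,\ell_n$ states. We would like to evaluate it on independent stationary segments $S_1,\dots,S_n$. Instead, we evaluate it on segments of one trajectory and combine the results with signed weights:
$$\varphi^\sharp(x_1,x_2,\dots)=\sum_{t_1,\dots,t_n}\omega_{t_1,\dots,t_n}(x)\,\varphi\big(x_{t_1:t_1+\ell_1-1},\dots,x_{t_n:t_n+\ell_n-1}\big).\tag{3}$$
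The weights are fixed polynomials in the values $h_j(x_t,x_{t+1})$ of finitely many *probe* functions. Proposition 1 constructs them so that, for every system of rank $r$ and every initial state $x$,
$$\mathbb E\big[\varphi^\sharp(X_1,X_2,\dots)\mid X_0=x\big]=w\;\mathbb E\,\varphi(S_1,\dots,S_n).\tag{4}$$
The factor $w\ge0$ depends on the system and on the probes, but not on $x$ or $\varphi$.

The idea is that statistics of a trajectory act as $(r+1)\times(r+1)$ matrices, and concatenating statistics multiplies these matrices. A central polynomial takes only scalar matrices as values. The corresponding statistic thus has an expectation that is unaffected by the past.

### 3.2 Learning the shared spaces

**Population contrast.** Fix a system, a candidate $\theta=(f,g)$ and a challenger $\theta'=(f',g')$. With inner products in $L^2(\pi)$, set
$$\Gamma_{ab}=\det\begin{pmatrix}\langle f,f^\top\rangle&\langle f,f'_a\rangle\\ \langle\mathsf Eg'_b,f^\top\rangle&\langle\mathsf Eg'_b,f'_a\rangle\end{pmatrix},\qquad 0\le a,b\le d.$$
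Let $\Gamma'_{ab}$ be the determinant of $\langle f',f'^\top\rangle$ with row $a$ replaced by $\langle\mathsf Eg'_b,f'^\top\rangle$, and put $\Delta^{\rm in}=\sum_{a,b}\Gamma_{ab}\Gamma'_{ab}$. Define $\Delta^{\rm out}$ in the same way, exchanging $(f,f',\mathsf E)$ with $(g,g',\mathsf E^*)$. The contrast is $\Delta(\theta,\theta')=\Delta^{\rm in}+\Delta^{\rm out}$.

**Unbiased statistic.** Every row of these determinants is an expectation. The rows containing $\mathsf E$ or $\mathsf E^*$ average over a stationary pair, and the others over a single state. In each product $\Gamma_{ab}\Gamma'_{ab}$, replace every row by its integrand, using a separate sample for each row. This gives a function $\varphi_{\theta,\theta'}$ of $2d+1$ states and two pairs. By multilinearity, its mean under independent stationary sampling is $\Delta(\theta,\theta')$.

**Learning protocol.** Set
$$L=2(r+1)(d+4r+6),\qquad N=K\lfloor T/L\rfloor.$$
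Cut each sequence $X_1^{(k)},\dots,X_T^{(k)}$ into consecutive blocks of $L$ states. Let $Z_i(\theta,\theta')$ be the value of $\varphi^\sharp_{\theta,\theta'}$ on block $i$, built with the rank $r_k$ of that system and the probes $g'_a(x)f'_b(y)$. For $\gamma>0$, define
$$\widehat J(\theta,\theta')=\frac1N\sum_{i=1}^N\big(Z_i(\theta,\theta')-\gamma Z_i(\theta,\theta')^2\big).$$
Given a class $\Theta$, we consider any $\widehat\theta\in\Theta$ such that
$$\sup_{\theta'\in\Theta}\widehat J(\widehat\theta,\theta')\le\inf_{\theta\in\Theta}\sup_{\theta'\in\Theta}\widehat J(\theta,\theta')+\epsilon_{\rm opt}.\tag{5}$$

**Related work.** The closest guarantee for nonlinear representations and dependent data is that of Zhang et al. (2024). It retains a per-task error term, and its sample requirement grows with the dependence. Wu and Noé (2016) recover equilibrium quantities from short trajectories, but all of these must come from the same system. Appendix A gives further comparisons and credits the tools we use.

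### 3.3 Statistical guarantees

**Theorem 1 (Informal, see Theorems 2–4).** *Consider $K$ nondegenerate and diverse systems of the form (2), each observed for $T$ steps.*

1. *If the ranks are known and $T\ge2(r+1)(d+4r+6)$, then with high probability*
$$\mathcal R(\widehat\theta)=O\!\left(\frac{\mathrm{Comp}(\Theta)}{KT}\right).$$
2. *If $T<2r(d-r-1)$, no estimator is uniformly consistent as $K\to\infty$, even for stationary trajectories with all ranks equal to $r$.*
3. *If the ranks are unknown, the same impossibility holds for every $T$, already with $d=4$ and ranks in $\{1,3\}$.*

With known ranks, the minimal worst-case length $T^\star(d,r)$ therefore satisfies
$$2r(d-r-1)\le T^\star(d,r)\le2(r+1)(d+4r+6).$$
In particular, $T^\star\sim2dr$ when $r\to\infty$ and $r/d\to0$. Since $T^\star$ is nondecreasing in the rank bound $r$, it has order $dr$ for all $d\ge3$ and $1\le r\le d$.

The upper bound has a simple reading. Projecting out a candidate dictionary takes about $d$ independent samples. Giving the residual a definite sign takes $d$ more. Each independent sample costs about $r$ steps of the trajectory.

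## 4 Conclusion

We showed that shared function spaces can be learned at the pooled rate from trajectories of bounded length, and we located the required length. The ranks $r_k$ play an unexpected role: knowing them separates a finite threshold from no threshold at all.

These results are information-theoretic. The estimator is not computationally efficient, and the constants in our proof grow at least exponentially in $dr$. The leading constant of the threshold remains open for fixed $r$ and for $r$ comparable to $d$. The threshold may also be smaller for reversible systems.

## A Detailed related work

**Multi-task representation learning.** Bounds for general classes usually control the representation through the error of the fitted heads. They therefore keep a term that depends on the per-task sample size alone (Maurer et al., 2016; Tripuraneni et al., 2020; Zhang et al., 2024; Chemlal et al., 2026). Guarantees that vanish with the number of tasks are available for linear subspaces (Niu et al., 2024; Cai et al., 2026). Aliakbarpour et al. (2024) obtain an exact per-task threshold for realizable classification. These last three works use independent samples.

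**Incidental parameters.** The systems are nuisance parameters in the sense of Neyman and Scott (1948), and the bias of short trajectories is of the type found by Nickell (1981). Identity (4) produces moment conditions that are valid for every value of the nuisance, as in functional differencing (Bonhomme, 2012). Bonhomme et al. (2025) characterize such conditions under unrestricted feedback and give models in which no informative one exists. Our construction exploits time homogeneity and finite rank. Using two disjoint groups of observations in the contrast follows the identification argument of Anderson and Rubin (1956), and (5) is a test-based estimator in the tradition of Birgé (2006).

**Finite-rank processes and exact sampling.** Representing statistics by matrices is the basis of observable operator models (Jaeger, 2000; Wu and Noé, 2016). Schönhuth (2009) relates equations for hidden Markov models to trace algebras. Lovász and Winkler (1995) draw exact stationary samples from an unknown finite chain after a random number of steps. Our length is deterministic and the state space is arbitrary, at the price of signed weights and the factor $w$.

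**Polynomial identities.** Central polynomials were discovered by Formanek (1972) and Razmyslov (1973). Lemma 1 combines Razmyslov's construction with the trace absorption associated with Razmyslov and Zubrilin (1995). These algebraic facts are classical. To our knowledge, their use for decoupling a trajectory is new.

## B Statistical guarantees

**Setting.** We work in model (2), with constants $\kappa,\lambda\in(0,1)$.

**Assumption 1 (Nondegeneracy).** The true representation $\theta^\star$ belongs to $\Theta$. For all $k$, we have $\kappa\le p_k\le\kappa^{-1}$ and $\sigma_{r_k}(\mathsf D_k)\ge\kappa$. For all $(f,g)\in\Theta$, the entries of $f$ and $g$ are bounded by one in absolute value, and $\pi_k(ff^\top),\pi_k(gg^\top)\succeq\kappa\mathbf I$.

**Assumption 2 (Overlap and diversity).** We have $\pi_k\ge\kappa\pi_l$ for all $k,l$, and
$$\frac1K\sum_k\mathbf M_k\mathbf M_k^\top\succeq\lambda\mathbf I,\qquad\frac1K\sum_k\mathbf M_k^\top\mathbf M_k\succeq\lambda\mathbf I.$$

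A family satisfying both assumptions is *admissible*. Under Assumption 1, the covariance matrices of $\Phi^\star$ and $\Psi^\star$ lie between $\kappa\mathbf I$ and $d\mathbf I$. Whitening them puts each system in the form (1). The diversity condition is that of Chemlal et al. (2026) up to constants, whereas the bounds involving $\kappa$ are additional. As $\kappa$ can be arbitrarily small, mixing can take much longer than $L$ steps.

**Decoupling result.**

**Proposition 1.** *Fix $r$, lengths $\ell_1,\dots,\ell_n$ and bounded probes $h_1,\dots,h_J$ on $\mathcal X^2$. There is a statistic of the form (3), using at most*
$$8(r+1)^2+\sum_{i=1}^n(r+\ell_i)$$
*states, such that (4) holds for every system (1) of rank $r$. The coefficients of the polynomials $\omega$ depend only on $r$, $J$ and the $\ell_i$. Under Assumption 1, the probes $g_a^\star(x)f_b^\star(y)$ give $w\ge\kappa^{nr+12(r+1)^2}$.*

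For $\varphi_{\theta,\theta'}$ the length is $(r+1)(2d+8r+11)+2\le L$, so the estimator is well defined.

### B.1 Statistical rate and lower bounds

Let $\mathcal N(\epsilon)$ be the smallest size of a subset of $\Theta$ that covers $\Theta$ within $\epsilon$ in the supremum norm.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $T\ge L$. There are $c,C>0$, depending only on $d$ and $\kappa$, with the following property. Take $\gamma=c\lambda$. For any $\epsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R(\widehat\theta)\le C\left(\frac{\log(2\mathcal N(\epsilon)/\delta)}{\lambda KT}+\epsilon+\epsilon_{\rm opt}\right).$$

Theorem 1 uses $\mathrm{Comp}(\Theta)=\log(2\mathcal N(1/(KT)))$. For a fixed architecture that is Lipschitz in $W$ bounded weights, this is $O(W\log(KT))$. The next result shows that the dependence on entropy, $K$ and $T$ is optimal. In all lower bounds, the trajectories are stationary, and an estimator may return any two dictionaries of $d$ functions, inside $\Theta$ or not.

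**Proposition 2.** *For every $d$ there are $\kappa,\lambda,c>0$ such that the following holds for all integers $K\ge d$ and $32\le q\le KT$. There is a class with $\log|\Theta|\le q$ for which every estimator satisfies $\mathbb P(\mathcal R(\widehat\theta)\ge cq/(KT))\ge1/2$ on some admissible family of rank-one systems.*

We say that *learning is impossible at length $T$* if there are a finite state space, a two-element class $\Theta$ and $c>0$ such that every sequence of estimators satisfies
$$\liminf_{K\to\infty}\ \sup_{\text{admissible families}}\mathbb P\big(\mathcal R(\widehat\theta)\ge c\big)\ge\tfrac12.$$

**Theorem 3.** *Let $1\le r\le d-2$. There are $\kappa,\lambda>0$, depending only on $d$ and $r$, such that learning is impossible at every length $T<2r(d-r-1)$, even when all ranks are known to equal $r$.*

**Theorem 4.** *Let $d=4$, and suppose the estimator knows only that $r_k\in\{1,3\}$. There are absolute constants $\kappa,\lambda>0$ such that learning is impossible at every length $T$.*

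### B.2 Proof of Proposition 1

Put $\bar r=r+1$ and $m=\bar r^2$. For $\bar r\times\bar r$ matrices, define
$$c(\mathbf A,\mathbf B)=\sum_{\sigma\in\mathbb S_m}\operatorname{sgn}(\sigma)\operatorname{Tr}\big(\mathbf A_{\sigma(1)}\mathbf B_1\cdots\mathbf A_{\sigma(m)}\mathbf B_m\big).$$
This function is multilinear, and it is alternating in $\mathbf A_1,\dots,\mathbf A_m$.

**Lemma 1.** *We have $c(\mathbf A,\mathbf B)=1$ for some choice of matrix units. Moreover, there is a real polynomial $\mathcal P$ in noncommuting variables $\mathbf A_j,\mathbf B_j,\mathbf Z,\mathbf S_1,\dots,\mathbf S_n$ whose value on $\bar r\times\bar r$ matrices is*
$$c(\mathbf A,\mathbf B)^2\prod_{i=1}^n\operatorname{Tr}\big(\operatorname{adj}(\mathbf I-\mathbf Z)\mathbf S_i\big)\cdot\mathbf I.\tag{6}$$
*Each monomial contains every $\mathbf A_j$ and $\mathbf B_j$ twice, every $\mathbf S_i$ once, and $\mathbf Z$ at most $nr$ times.*

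*Proof.* Enumerate the matrix units as $\mathbf A_j=e_{a_j}e_{b_j}^\top$, and take $\mathbf B_j=e_{b_j}e_{a_{j+1}}^\top$ with $a_{m+1}=a_1$. The trace indexed by $\sigma$ equals $\prod_j(\mathbf A_{\sigma(j)})_{a_jb_j}$. Only the identity permutation contributes, so $c=1$.

*Step 1 (a central polynomial).* By cyclicity of the trace, $c=\operatorname{Tr}(\mathbf A_j\mathbf K_j)$, where $\mathbf K_j$ is a noncommutative polynomial that is multilinear in the other variables. Alternation gives $\operatorname{Tr}(\mathbf A_i\mathbf K_j)=c\,\delta_{ij}$.

When $c\ne0$, the families $(\mathbf A_j)$ and $(\mathbf K_j/c)$ are therefore dual bases for the trace form. The tensor $\sum_j\mathbf A_j\otimes\mathbf K_j/c$ is the same for all pairs of dual bases. Computing with matrix units gives $\sum_j\mathbf A_j\mathbf K_j/c=\bar r\,\mathbf I$. Hence
$$\mathcal C:=\bar r^{-1}\sum_j\mathbf A_j\mathbf K_j=c\,\mathbf I.$$
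The set $\{c\ne0\}$ is dense, so this identity holds everywhere.

*Step 2 (absorbing traces).* An alternating $m$-form on an $m$-dimensional space satisfies $\sum_jc(\dots,\mathcal L\mathbf A_j,\dots)=\operatorname{Tr}(\mathcal L)\,c$ for every linear map $\mathcal L$. Left multiplication by a matrix $\mathbf W$ has trace $\bar r\operatorname{Tr}\mathbf W$.

For a word $\mathbf W$ in $\mathbf Z$ and the $\mathbf S_i$, define
$$\partial_{\mathbf W}\mathcal G=\bar r^{-1}\sum_j\mathcal G\big|_{\mathbf A_j\to\mathbf W\mathbf A_j}.$$
By induction, $\partial_{\mathbf W_1}\cdots\partial_{\mathbf W_l}\mathcal C$ has value $c\prod_i\operatorname{Tr}(\mathbf W_i)\cdot\mathbf I$. Each operation inserts one copy of its word into every monomial.

*Step 3 (the adjugate).* Write $\det(\mathbf I-t\mathbf Z)=\sum_i\beta_i(\mathbf Z)t^i$. The matrix $\operatorname{adj}(\mathbf I-t\mathbf Z)=\det(\mathbf I-t\mathbf Z)\sum_jt^j\mathbf Z^j$ has degree at most $r$ in $t$. Thus
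$$\operatorname{adj}(\mathbf I-\mathbf Z)=\sum_{i+j\le r}\beta_i(\mathbf Z)\mathbf Z^j.$$
By Newton's identities, $\beta_i$ is a linear combination of products of traces of powers of $\mathbf Z$ with total exponent $i$. The product over $i$ in (6) is therefore a linear combination of products of traces. Each such product uses every $\mathbf S_i$ once and $\mathbf Z$ at most $nr$ times. Apply Step 2 to each product, take the linear combination, and multiply by a second copy of $\mathcal C$. ∎

*Proof of Proposition 1.*

*Step 1 (statistics as matrices).* To a bounded $a:\mathcal X^\ell\to\mathbb R$, associate
$$[a]=\int a(x_{1:\ell})\prod_{t=1}^\ell\big(\Sigma v(x_t)u(x_t)^\top\big)\,d\pi^{\otimes\ell}=\Sigma\,\mathbb E_\pi\big[a(X_{1:\ell})v(X_1)u(X_\ell)^\top\big],$$
where the product is taken in time order. By Fubini's theorem, the concatenation $a(x_{1:\ell})b(x_{\ell+1:\ell+\ell'})$ has matrix $[a][b]$. Since $u_0=v_0=1$,
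$$\mathbb E[a(X_{1:\ell})\mid X_0=x]=u(x)^\top[a]e_0,\qquad\mathbb E_\pi a=e_0^\top[a]e_0.\tag{7}$$

*Step 2 (skipping one state).* The constant statistic of length one has matrix $[1]=\operatorname{Diag}(1,\mathbf P)$, where $\mathbf P=(\sigma_i\langle v_i,u_j\rangle)_{i,j\ge1}$ and $\|\mathbf P\|_{\rm op}\le\sigma_1\le1$. Consequently $\vartheta:=\det(\mathbf I-\mathbf P)\ge0$, and
$$\operatorname{adj}(\mathbf I-[1])=\vartheta\,e_0e_0^\top,\qquad\operatorname{Tr}\big(\operatorname{adj}(\mathbf I-[1])[a]\big)=\vartheta\,\mathbb E_\pi a.$$

*Step 3 (substitution).* First let $\varphi=a_1\otimes\dots\otimes a_n$. In $\mathcal P$, substitute $a_i$ for $\mathbf S_i$, the constant statistic for $\mathbf Z$, and probes for the $\mathbf A_j$ and $\mathbf B_j$. Read each monomial as a concatenation starting at time one, and sum over all $J^{2m}$ choices of probes.

The result has the form (3) and uses at most $8m+nr+\sum_i\ell_i$ states. By (6), (7) and $u(x)^\top e_0=1$, it satisfies (4) with
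$$w=\vartheta^n\sum_{j_1,\dots,j_{2m}}c\big([h_{j_1}],\dots,[h_{j_{2m}}]\big)^2\ge0.$$
Both sides of (4) integrate $\varphi$ against finite signed measures. These measures agree on product functions, so they are equal.

*Step 4 (size of $w$).* Since $p\ge\kappa$, the operator $\mathsf E-\kappa\,1\otimes1$ is $1-\kappa$ times a Markov operator preserving $\pi$. Hence $\sigma_1\le1-\kappa$ and $\vartheta\ge\kappa^r$.

For a matrix $\mathbf H$, let $h_{\mathbf H}(x,y)=v(x)^\top\mathbf Hu(y)$. Then
$$\langle\mathbf H,\Sigma^{-1}[h_{\mathbf H}]\rangle_{\rm F}=\mathbb E_\pi\big[h_{\mathbf H}(X_1,X_2)^2\big]\ge\kappa\|\mathbf H\|_{\rm F}^2.$$
So $\mathbf H\mapsto[h_{\mathbf H}]$ is invertible, and every matrix unit equals $[h_{\mathbf H}]$ for some $\mathbf H$ with $\|\mathbf H\|_{\rm F}\le\kappa^{-2}$.

We can write $h_{\mathbf H}=\sum_{a,b}\alpha_{ab}\,g_a^\star\otimes f_b^\star$. The Gram bounds give $\kappa\|\alpha\|_2\le\|h_{\mathbf H}\|_{L^2(\pi\otimes\pi)}=\|\mathbf H\|_{\rm F}$, so $\|\alpha\|_2\le\kappa^{-3}$. Expand the identity $c=1$ of Lemma 1 by multilinearity and apply Cauchy–Schwarz. This gives $1\le\kappa^{-12m}\sum c^2$, which proves the bound on $w$. ∎

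### B.3 Proof of Theorem 2

All constants below depend only on $d$ and $\kappa$. Define
$$\rho_k(\theta)=\|(I-P_k)\mathsf E_k\|_{\rm HS}^2+\|\mathsf E_k(I-Q_k)\|_{\rm HS}^2,$$
$$\nu_k(\theta)=\sum_{a=0}^d\Big(\|(I-P_k)f_a^\star\|_{L^2(\pi_k)}^2+\|(I-Q_k)g_a^\star\|_{L^2(\pi_k)}^2\Big),$$
and let $\bar\rho,\bar\nu$ be their averages over $k$. The orthogonal decomposition
$$\mathsf D_k-P_k\mathsf D_kQ_k=(I-P_k)\mathsf E_k+P_k\mathsf E_k(I-Q_k)\tag{8}$$
shows that $\mathcal R\le\bar\rho$.

Order the blocks by system and then by time. Write $\mathbb E_i$ for expectation given all initial states and the blocks before $i$.

*Step 1 (conditional means).* Let $\mathbf G,\mathbf G'$ be the Gram matrices of $f,f'$, and let $P'$ be the projection onto the span of $f'$. The Schur complement formula gives $\Gamma_{ab}=\det\mathbf G\,\langle(I-P)\mathsf Eg'_b,f'_a\rangle$. Cramer's rule gives $\sum_a\Gamma'_{ab}f'_a=\det\mathbf G'\,P'\mathsf Eg'_b$. Therefore
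$$\Delta^{\rm in}=\det\mathbf G\,\det\mathbf G'\sum_b\big\langle(I-P)\mathsf Eg'_b,\;P'\mathsf Eg'_b\big\rangle.$$

If $\theta=\theta^\star$, this vanishes because $(I-P)\mathsf E=0$. If $\theta'=\theta^\star$, the sum equals $\sum_b\|(I-P)\mathsf Eg_b^\star\|^2$. This is at least $\kappa\|(I-P)\mathsf E\|_{\rm HS}^2$, by the Gram bound and because $\mathsf E$ vanishes on the orthogonal complement of the span of $g^\star$.

The same reasoning applies to $\Delta^{\rm out}$. For a block $i$ of system $k$, Proposition 1 and the Markov property now give
$$\mathbb E_iZ_i(\theta^\star,\theta)=0,\qquad\mathbb E_iZ_i(\theta,\theta^\star)\ge c_1\rho_k(\theta).\tag{9}$$

*Step 2 (conditional second moments).* For $\theta'=\theta^\star$, the sampled version of $\Gamma_{ab}$ is a product of factors bounded by one and
$$\det\big(f(x_j)^\top,\;f_a^\star(x_j)\big)_{j=0}^{d+1}.$$
A column operation replaces $f_a^\star$ by $(I-P_k)f_a^\star$ without changing this determinant. Expanding along that column bounds it by $C\sum_j|[(I-P_k)f_a^\star](x_j)|$. The output side is identical, and the remaining factors and the weights $\omega$ are bounded.

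Each state of the block has conditional density at most $\kappa^{-1}$ with respect to $\pi_k$. Hence
$$\mathbb E_i\big[Z_i(\theta,\theta^\star)^2\big]\le C_1\nu_k(\theta).\tag{10}$$

*Step 3 (diversity).* We adapt the change-of-task argument of Chemlal et al. (2026). Let $\mathbf H_k$ be the Gram matrix of $(I-P_k)\Phi^\star$ in $L^2(\pi_k)$. Its quadratic form is a squared distance to the span of $f$, so overlap gives $\mathbf H_k\succeq\kappa\mathbf H_l$ for all $k,l$. Thus
$$\|(I-P_k)\mathsf E_k\|_{\rm HS}^2=\operatorname{Tr}\big(\mathbf H_k\mathbf M_k\operatorname{Cov}_{\pi_k}(\Psi^\star)\mathbf M_k^\top\big)\ge\kappa^2\operatorname{Tr}\big(\mathbf H_l\mathbf M_k\mathbf M_k^\top\big).$$
Averaging over $k$ and $l$, and adding the output side, gives $\bar\rho\ge\kappa^2\lambda\bar\nu$.

*Step 4 (concentration).* Each $Z_i$ is a fixed polynomial in bounded dictionary values. It is therefore bounded, and Lipschitz in $(\theta,\theta')$ for the supremum norm. Choose $c$ so that $|\gamma Z_i|\le1/2$ and $3C_1\gamma\le c_1\kappa^2\lambda/2$.

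For $|z|\le1/2$,
$$e^{z-z^2}\le1+z,\qquad e^{-z+z^2}\le1-z+3z^2.$$
Apply these inequalities with $z=\gamma Z_i$ and condition successively. By (9), (10) and Step 3, every fixed $\theta$ satisfies
$$\mathbb E\,e^{\gamma N\widehat J(\theta^\star,\theta)}\le1,\qquad\mathbb E\,e^{-\gamma N\widehat J(\theta,\theta^\star)}\le e^{-\gamma Nc_1\bar\rho(\theta)/2}.$$
Put $\xi=\log(2\mathcal N(\epsilon)/\delta)/(\gamma N)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $\theta$ in a minimal $\epsilon$-net satisfies
$$\widehat J(\theta^\star,\theta)\le\xi,\qquad\widehat J(\theta,\theta^\star)\ge\tfrac{c_1}2\bar\rho(\theta)-\xi.$$

*Step 5 (conclusion).* Let $\widetilde\theta$ be a net point within $\epsilon$ of $\widehat\theta$. On this event, (5) and the Lipschitz property give
$$\tfrac{c_1}2\bar\rho(\widetilde\theta)-\xi\le\widehat J(\widehat\theta,\theta^\star)+C\epsilon\le\sup_{\theta'}\widehat J(\theta^\star,\theta')+\epsilon_{\rm opt}+C\epsilon\le\xi+\epsilon_{\rm opt}+2C\epsilon.$$
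The Gram bounds make $P_k$ and $Q_k$ Lipschitz in $\theta$, and $\|\mathsf E_k\|_{\rm HS}\le\kappa^{-1}$. Hence $\bar\rho(\widehat\theta)\le\bar\rho(\widetilde\theta)+C\epsilon$. Since $N\ge KT/(2L)$, the theorem follows. ∎

**Remark (approximate low rank).** Suppose the data follow kernels within total variation $\tau$ of an admissible family, uniformly in the current state. The moments in (9) and (10) then change by at most $C\tau$. Theorem 2 holds for that family with an additional term $C\tau$.

### B.4 Proof of Proposition 2

Let $x=(x_1,\dots,x_d,s,j)$ be uniform on $\{\pm1\}^{d+1}\times[q]$. The Varshamov–Gilbert bound gives at least $e^{q/8}$ vectors $\theta\in\{\pm1\}^q$ at mutual Hamming distance at least $q/4$. For $h\in(0,1]$, set
$$\phi_i^\theta(x)=\tfrac12x_i(1+h\theta_js),\qquad\psi_i(x)=x_i,\qquad p_k=1+\tfrac12\phi_i^\theta\otimes\psi_i\quad(i\equiv k\bmod d).$$
These families are admissible with $\kappa=1/4$ and $\lambda=1/(8d)$.

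Let $P_\theta$ be the projection onto the span of $(1,\Phi_\theta)$. Distinct vectors satisfy $\|P_\theta-P_{\theta'}\|_{\rm HS}^2\ge h^2/2$, and the Kullback–Leibler divergence between their data laws is at most $KTh^2$. The estimated input projection $\widehat P$ has rank at most $d+1$, so (8) gives
$$\mathcal R(\widehat\theta)\ge c_d\|(I-\widehat P)P_\theta\|_{\rm HS}^2\ge\tfrac{c_d}2\|\widehat P-P_\theta\|_{\rm HS}^2$$
for some $c_d>0$. Fano's inequality with $h^2=q/(32KT)$ concludes the proof. ∎

### B.5 Proof of Theorem 3

The *input* and *output spaces* of a system are the ranges of $\mathsf E$ and $\mathsf E^*$. A system has the form (2) as soon as these lie in the spans of $f^\star$ and $g^\star$. Both impossibility theorems use the following lemma.

**Lemma 2.** *Let $\mathcal X$ be finite, and let $\Theta=\{\theta^+,\theta^-\}$ have different input spans $U^\pm$. Let $\Pi^\pm$ be finitely supported distributions on systems of the form (2) with $\theta^\star=\theta^\pm$, satisfying Assumption 1 and overlap. Suppose that the $\Pi^\pm$-averages of $\mathbf M\mathbf M^\top$ and $\mathbf M^\top\mathbf M$ are at least $2\lambda\mathbf I$. If the two mixtures of stationary laws of $(X_0,\dots,X_T)$ coincide, then learning from the trajectories alone is impossible at length $T$.*

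*Proof.* Draw the $K$ systems independently from $\Pi^+$ or from $\Pi^-$. The data have the same law in both cases. With probability tending to one, each system in the support appears with at least half its expected frequency. On this event the family is admissible, and (8) gives
$$\mathcal R(\widehat\theta)\ge\tfrac12e^\pm(\widehat U),\qquad e^\pm(U):=\mathbb E_{\Pi^\pm}\|(I-P_U)\mathsf E\|_{\rm HS}^2.$$
Here $\widehat U$ is the estimated input span, enlarged if necessary to dimension $d+1$.

The function $e^\pm$ is continuous on the compact set of $(d+1)$-dimensional subspaces. By diversity, it vanishes only at $U^\pm$. Hence $\max(e^+,e^-)\ge2c$ for some $c>0$. One of the two events $\{e^\pm(\widehat U)\ge2c\}$ therefore has probability at least $1/2$. ∎

*Proof of Theorem 3.*

*Step 1 (a curve of systems).* Put $q=d-r$. Let $\mathcal X=\mathcal X_0\sqcup\mathcal X_1$ with $|\mathcal X_0|=r$ and $|\mathcal X_1|=2q+1$, and let $\mu$ be uniform on $\mathcal X$. Choose $a=(1,a_1,\dots,a_r)$ orthonormal in $L^2(\mu)$, with $a_1,\dots,a_{r-1}$ supported on $\mathcal X_0$, and with $a_r$ supported and injective on $\mathcal X_1$.

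Let $\tau_j$ be the Chebyshev polynomials, so that $\tau_j(\cos\alpha)=\cos j\alpha$. For $t\in[-1,1]$ and small $\varepsilon>0$, define a matrix $\mathbf N_t$ by
$$(\mathbf N_tz)_0=z_0,\qquad(\mathbf N_tz)_1=\varepsilon tz_0,\qquad(\mathbf N_tz)_j=2\varepsilon tz_{j-1}-\varepsilon^2z_{j-2}\quad(2\le j\le r).$$
By the Chebyshev recurrence, it fixes $\zeta_t=(\varepsilon^j\tau_j(t))_{j=0}^r$. So does $\mathbf W_t=(1-\varepsilon)\mathbf N_t+\varepsilon\mathbf I$. The matrix $\mathbf W_t$ is affine in $t$ and lower triangular with diagonal $(1,\varepsilon,\dots,\varepsilon)$. Define the Doob transform
$$s_t=a^\top\zeta_t,\qquad\pi_t=s_t\mu,\qquad p_t(x,y)=\frac{a(x)^\top\mathbf W_t\,a(y)}{s_t(x)}.$$

Both $s_t$ and $p_t$ tend uniformly to one as $\varepsilon\to0$. Fix $\varepsilon$ so that they are positive. The identities $\mathbf W_t\zeta_t=\zeta_t$ and $e_0^\top\mathbf W_t=e_0^\top$ show that $p_t$ integrates to one against the probability $\pi_t$ in each variable. We obtain a system of rank $r$, with output space $\operatorname{span}(a)$ and input space $U_t=\operatorname{span}(a)/s_t$.

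*Step 2 (path laws).* The stationary probability of $(x_0,\dots,x_T)$ telescopes to
$$|\mathcal X|^{-T-1}\,s_t(x_T)\prod_{i=1}^Ta(x_{i-1})^\top\mathbf W_t\,a(x_i).$$
This is a polynomial in $t$ of degree at most $T+r$. Put $M=r(2q-1)$ and
$$t_j^+=\cos\frac{2j\pi}M,\qquad t_j^-=\cos\frac{(2j+1)\pi}M,\qquad0\le j<M.$$
A trigonometric polynomial of degree less than $M$ has the same average over any $M$ equally spaced angles. The hypothesis $T<2r(q-1)$ is exactly $T+r<M$. The uniform mixtures over $(t_j^+)$ and over $(t_j^-)$ therefore have the same path law.

*Step 3 (input spaces).* Let $U^0$ be the $(r+1)$-dimensional space of functions that are constant on $\mathcal X_1$. For $b\in[-1,1]$, put $\phi_b=a_r/(1+\varepsilon^rba_r)$. On $\mathcal X_1$ we have $s_t=1+\varepsilon^r\tau_r(t)a_r$, and so
$$U^0+U_t=U^0\oplus\mathbb R\phi_{\tau_r(t)}.$$

The values $\tau_r(t_j^\pm)$ are the numbers $\cos(i\pi/(2q-1))$ with $0\le i<2q$, where $i$ is even for $+$ and odd for $-$. Each grid thus yields $q$ values, and the two sets of values are disjoint.

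The constant function and the $2q$ corresponding functions $\phi_b$ are linearly independent on $\mathcal X_1$. Indeed, clearing denominators in a linear relation gives a polynomial of degree at most $2q$ that vanishes at the $2q+1$ values of $a_r$. The relation then holds between the rational functions $1$ and $z/(1+\varepsilon^rbz)$, which are independent. Hence the spaces $U^\pm=U^0+\sum_jU_{t_j^\pm}$ are distinct and have dimension $r+1+q=d+1$.

*Step 4 (diversity).* Fix a space $V\supset\operatorname{span}(a)$ of dimension $d+1$. Let $(u_i)_{i\le r}$ and $(v_j)_{j\le d}$ be orthonormal bases of the $\mu$-centered parts of $U^0$ and $V$. For each $j_1<\dots<j_r$, form the rank-$r$ system with invariant measure $\mu$ and $p=1+\varepsilon'\sum_iu_i\otimes v_{j_i}$, where $\varepsilon'>0$ is small.

Let $\Pi^\pm$ put half its mass uniformly on these systems and half on the uniform mixture over $(t_j^\pm)$. Its input spaces span $U^\pm$, and its output spaces span $V$. Take suitably scaled bases of these spaces as $\theta^\pm$. There are finitely many systems, all positive and of rank $r$. Lemma 2 therefore applies with some $\kappa,\lambda>0$ that depend only on $d$ and $r$. ∎

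### B.6 Proof of Theorem 4

Let $\mathcal X$ consist of $3T+6$ equally spaced points of $[-1,1]$, endpoints included, with uniform measure $\mu$. Let $\mathcal F$ be the space of polynomials of degree at most three. Put $\phi_b(x)=x/(2+2bx)$ for $b\in[1/4,1/2]$.

For a signed measure $\pi$ of mass one and a function $k$ on $\mathcal X^2$, define
$$p^{\pi,k}(x,y)=1+k(x,y)-\pi[k(x,\cdot)]-\pi[k(\cdot,y)]+(\pi\otimes\pi)k,$$
$$\mathbb Q(\pi,k)(x_{0:T})=\prod_{t=0}^T\pi(x_t)\prod_{t=1}^Tp^{\pi,k}(x_{t-1},x_t).$$
The function $p^{\pi,k}$ integrates to one against $\pi$ in each variable. Thus $\mathbb Q(\pi,k)$ has mass one. It is polynomial in $(\pi,k)$, of degree at most $3T+1$ in $\pi$.

Take $\varepsilon=1/32$ and $k_b=\varepsilon\,\phi_b\otimes\phi_b$. The pair $(\mu,k_b)$ defines a system of rank one. Let $\mathcal O$ be a small open neighborhood of $(\mu,\varepsilon\sum_{j=1}^3x^jy^j)$ among the pairs $(\pi,k)$ with $\pi$ of mass one and $k\in\mathcal F\otimes\mathcal F$. Its elements define systems of rank three.

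Let $\mathcal V$ be the linear span of the path laws of these rank-three systems. By polynomiality, $\mathcal V$ contains $\mathbb Q(\pi,k)$ for every signed $\pi$ of mass one and every $k\in\mathcal F\otimes\mathcal F$. We show that it also contains the rank-one laws.

*Step 1 (measures missing one state).* Let $\pi_0$ have mass one, with $\pi_0(z)=0$ for some state $z$. Write $p_0=p^{\pi_0,k_b}$. Let $\mathsf E_0$ and $\mathsf E_0^*$ be the integral operators against $\pi_0$ with kernels $p_0$ and its transpose. For real $\alpha,\alpha'\notin\mathcal X$, set
$$\chi(x)=(1+bx)(x-z)(x-\alpha),\qquad\chi'(x)=(1+bx)(x-z)(x-\alpha').$$
Then $k(x,y):=\chi(x)p_0(x,y)\chi'(y)$ belongs to $\mathcal F\otimes\mathcal F$ and vanishes when $x=z$ or $y=z$.

On $\mathcal X\setminus\{z\}$, put $s=1/\chi$ and $s'=1/\chi'$. Let $\pi_h=\delta_z+h\big(ss'\pi_0-\pi_0(ss')\delta_z\big)$. Direct substitution gives
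$$p^{\pi_h,k/h}(x,y)=h^{-1}k(x,y)+1-\chi(x)[\mathsf E_0s](x)-\chi'(y)[\mathsf E_0^*s'](y)+O(h).$$

We now expand $\mathbb Q(\pi_h,k/h)\in\mathcal V$ as $h\to0$. A maximal run of $l$ states different from $z$ contributes $h^l$ through $\pi_h$ and $h^{-(l-1)}$ through the kernel. Paths with two or more such runs therefore have weight $O(h^2)$. A path with exactly one run $x_i,\dots,x_j$ has weight
$$h\,A(x_i)B(x_j)\prod_{t=i}^j\pi_0(x_t)\prod_{t=i+1}^jp_0(x_{t-1},x_t)+O(h^2),$$
where
$$A=\begin{cases}s'&i=0,\\s'-\mathsf E_0^*s'&i>0,\end{cases}\qquad B=\begin{cases}s&j=T,\\s-\mathsf E_0s&j<T.\end{cases}$$
The weight of the constant path $\mathbf z=(z,\dots,z)$ is determined by the total mass. Hence
$$\mathbb Q(\pi_h,k/h)=\delta_{\mathbf z}+h\,\Lambda(s',s)+O(h^2),$$
where the map $\Lambda$ is bilinear and takes values in measures of mass zero. Since $\mathcal V$ is closed, it contains $\delta_{\mathbf z}$ and $\Lambda(s',s)$.

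As $\alpha$ varies, the functions $s$ span all functions on $\mathcal X\setminus\{z\}$, because Cauchy matrices are invertible. The same holds independently for $s'$. Thus $\Lambda(1,1)\in\mathcal V$. As $\mathsf E_01=\mathsf E_0^*1=1$, we have $\Lambda(1,1)=\mathbb Q(\pi_0,k_b)-\delta_{\mathbf z}$. We conclude that $\mathbb Q(\pi_0,k_b)\in\mathcal V$.

*Step 2 (all measures).* Apply any linear form that vanishes on $\mathcal V$ to $\mathbb Q(\pi_0,k_b)$. This gives a polynomial of degree at most $3T+1$ on the affine space of measures of mass one. By Step 1, it vanishes on the $3T+6$ distinct hyperplanes $\{\pi_0(z)=0\}$, so it is zero. Therefore $\mathbb Q(\mu,k_b)\in\mathcal V$ for every $b$.

*Step 3 (two populations).* Choose systems in $\mathcal O$ whose path laws $\mathbb Q_1,\dots,\mathbb Q_J$ form a basis of $\mathcal V$. For $b'\ne b$, write
$$\mathbb Q(\mu,k_b)-\mathbb Q(\mu,k_{b'})=\sum_j\beta_j\mathbb Q_j.$$
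Comparing masses gives $\sum_j\beta_j=0$. For $b'$ close to $b$, we also have $|\beta_j|<1/J$. Then
$$\tfrac12\mathbb Q(\mu,k_b)+\tfrac12\sum_j\tfrac1J\mathbb Q_j=\tfrac12\mathbb Q(\mu,k_{b'})+\tfrac12\sum_j\big(\tfrac1J+\beta_j\big)\mathbb Q_j$$
is an equality between two mixtures of stationary path laws.

The first population has $\Phi^\star=\Psi^\star=(x,x^2,x^3,\phi_b)$, and the second has $\phi_{b'}$ in place of $\phi_b$. Their spans differ. Indeed, $1,x,x^2,x^3,\phi_b,\phi_{b'}$ are independent rational functions, and clearing denominators gives polynomials of degree at most five, while $|\mathcal X|\ge6$.

*Step 4 (uniform constants).* The Gram matrices of $(1,x,x^2,x^3,\phi_b)$ under $\mu$ are positive definite and continuous in $b$. As $T\to\infty$, they converge uniformly in $b$ to the positive definite Gram matrices under the uniform law on $[-1,1]$. Their eigenvalues are therefore bounded below by an absolute constant.

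In both populations, half of the mass has head $\varepsilon e_4e_4^\top$. The other half has rank-three heads close to $\varepsilon\operatorname{Diag}(1,1,1,0)$. When $\mathcal O$ is small enough, all densities $p$ and all ratios $\pi/\mu$ lie in $[1/2,3/2]$. Lemma 2 thus applies with absolute constants $\kappa$ and $\lambda$. ∎
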